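# Frank–Wolfe Stationarity without Concavity: Tight Bounds for Minimax Problems over Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing projection-free guarantees for minimax problems over polytopes assume convexity, concavity, or a Kurdyka–Łojasiewicz condition on at least one side. We determine what the polytopes provide when nothing of this kind is assumed. For an $L$-smooth objective on polytopes with at most $N$ vertices and joint diameter $D$, a randomized, fully projection-free method finds an $\epsilon$-Frank–Wolfe stationary point in $N^{\mathcal O(LD^2/\epsilon)}$ oracle calls. The classical enumeration of sparse strategies has exponent $(LD^2/\epsilon)^2$. We prove that our exponent is optimal up to a constant factor, already on two probability simplices. The upper bound extends to all compact convex sets, where it is governed by the Gaussian mean width. Its proof also produces stationary points supported on $\mathcal O(LD^2\log N/\epsilon)$ vertices.

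## 1 Introduction

Frank–Wolfe methods access a feasible set through a linear minimization oracle (LMO). The same oracle computes their stopping certificate, the Frank–Wolfe gap. We consider this certificate for

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{P}$$

where $f$ is $L$-smooth, $\mathcal X=\operatorname{conv}(A)$, $\mathcal Y=\operatorname{conv}(B)$, and $|A|,|B|\le N$. Write $D=\operatorname{diam}(\mathcal X\times\mathcal Y)$ and $\kappa=LD^2/\epsilon$.

Anonymous (2026) recently used the pyramidal widths of $A$ and $B$ to improve the projection-free rates of Giang-Tran et al. (2026). That work covers five settings, each with a convexity, concavity, or Kurdyka–Łojasiewicz (KŁ) assumption on one player. Its certificate needs no such assumption: by Brouwer's theorem, both Frank–Wolfe gaps vanish somewhere even in the nonconvex–nonconcave (NC–NC) setting.

For that setting, Bernasconi et al. (2026) prove an exponential query lower bound on the cube. The cube, however, has exponentially many vertices. When vertices are few, the sampling argument of Lipton et al. (2003) and Barman (2015) applies. An average of $k$ atoms drawn from an exact solution has expected gap at most $LD^2/\sqrt k$, so enumerating all such averages takes $N^{\mathcal O(\kappa^2)}$ queries. We know of no better general bound in terms of $N$. This leads us to ask:

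*With no curvature assumption on either player, how does the cost of Frank–Wolfe stationarity depend on the number of vertices?*

We show that the answer is $N^{\Theta(\kappa)}$ once $N\ge\kappa^2$. This is also the order of the grid search for the global minimum of one smooth function on the simplex (Bomze & de Klerk, 2002). The coincidence is unexpected. Sampling errors cancel to first order in a function value, but they do not cancel in a Frank–Wolfe gap.

**Table 1:** Oracle complexity of two-sided Frank–Wolfe stationarity. The first two rows hide factors that depend on the pyramidal widths.

| Setting | Method | Feasible sets | Complexity |
|---|---|---|---|
| NC–concave | Anonymous (2026) | polytopes | $\mathcal O(\epsilon^{-3})$ |
| NC–KŁ, exponent $\vartheta$ | Anonymous (2026) | polytopes | $\mathcal O(\epsilon^{-\max\{2,4\vartheta\}})$ |
| NC–NC | sparse enumeration | polytopes | $N^{\mathcal O(\kappa^2)}$ |
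| NC–NC | **Theorem 3.1** | polytopes | $N^{\mathcal O(\kappa)}$ |
| NC–NC | **any method (Theorem 3.3)** | simplices, $N\ge\kappa^2$ | $N^{\Omega(\kappa)}$ |

Each bound has its own obstacle. For the upper bound, sparse enumeration cannot be sharpened, because some instances have no stationary point with $o(\kappa^2)$ atoms. We show instead that the points projecting onto approximate solutions form a set of large measure. For the lower bound, a hard fixed-point problem must be encoded in the gradient of a single function. Any polynomial loss in the encoding would change the exponent, so we give one that loses only an absolute constant.

**Contributions.** First, we prove that descent–ascent with geometrically decreasing Gaussian noise, restarted every $\mathcal O(\log\kappa)$ steps, needs $N^{\mathcal O(\kappa)}$ gradient and LMO calls. The method does not need a list of the vertices. Second, we prove a matching lower bound for randomized algorithms. Third, we show that stationary points with $\mathcal O(\kappa\log N)$ atoms always exist.

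## 2 Problem Setup

Unless stated otherwise, $\mathcal X$ and $\mathcal Y$ may be any compact convex sets. Put $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. Unmarked norms are Euclidean.

**Assumption 2.1.** The function $f$ is continuously differentiable, and $\|F(z)-F(z')\|\le L\|z-z'\|$ on $\mathcal Z$.

This agrees with the smoothness assumption of Anonymous (2026) up to a factor of two. We assume nothing else about $f$, and we take $0<\epsilon\le LD^2$.

### 2.1 Stationarity and mean width

**Definition 2.2.** A point $(x,y)\in\mathcal Z$ is an *$\epsilon$-Frank–Wolfe stationary point* ($\epsilon$-FWSP) if both

$$\mathcal G_{\mathcal X}=\max_{x'\in\mathcal X}\langle\nabla_xf(x,y),x-x'\rangle,\qquad \mathcal G_{\mathcal Y}=\max_{y'\in\mathcal Y}\langle-\nabla_yf(x,y),y-y'\rangle$$

are at most $\epsilon$. Their sum is $\mathcal G(z)=\max_{s\in\mathcal Z}\langle F(z),z-s\rangle$.

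A first-order query returns $f$ and $\nabla f$ at one point. The LMO breaks ties by a fixed measurable rule.

The width of $\mathcal Z$ in direction $w$ is the seminorm

$$\|w\|_*=\max_{s,s'\in\mathcal Z}\langle w,s-s'\rangle .$$

Let $W$ be any known upper bound on the Gaussian mean width $\mathbb E\|\xi\|_*$, where $\xi\sim\mathcal N(0,I)$. Considering a diameter shows that $W^2\ge2D^2/\pi$. For the polytopes in Problem P, the usual bound on the maximum of $N^2$ Gaussians allows

$$W=4D\sqrt{\ln N}.\tag{1}$$

## 3 Main Results

### 3.1 Algorithm

Define the descent–ascent map

$$b(z)=z-\frac{F(z)}{2L},$$

which is $\frac32$-Lipschitz on $\mathcal Z$. Each step applies $b$, adds Gaussian noise, and returns to $\mathcal Z$ by Frank–Wolfe iterations on a quadratic. The noise is halved after every step. We call one pass through the outer loop a *trial*.

> **Algorithm 1** Annealed Frank–Wolfe Descent–Ascent
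>
> **Input:** $\bar z\in\mathcal Z$ and $\epsilon,L,D,W$. Set $\delta=\epsilon/(8L)$, $J=\lfloor\log_2(D^2/\delta)\rfloor$, $\delta_j=2^j\delta$, and $\sigma_j=\delta_j/(4W)$.
>
> **repeat**
> 1. Set $z_{J+1}=\bar z$.
> 2. For $j=J,\dots,0$, draw a fresh $\xi_j\sim\mathcal N(0,I)$ and set $p_j=b(z_{j+1})+\sigma_j\xi_j$. Run Frank–Wolfe on $\frac12\|\cdot-p_j\|^2$ until it reaches $z_j\in\mathcal Z$ with
> $$\max_{s\in\mathcal Z}\langle z_j-p_j,z_j-s\rangle\le\delta^2/D^2.\tag{2}$$
>
> **until** $\mathcal G(z_0)\le\epsilon$. **Return** $z_0$.

### 3.2 Complexity Guarantees

**Theorem 3.1 (Upper bound).** Under Assumption 2.1, each trial succeeds with probability at least $\frac12\exp(-2056\,LW^2/\epsilon)$. Algorithm 1 therefore returns an $\epsilon$-FWSP after an expected $\exp(\mathcal O(LW^2/\epsilon))$ gradient and LMO calls. For polytopes, the choice (1) gives $N^{\mathcal O(\kappa)}$ calls.

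**Theorem 3.2 (Sparse stationary points).** Under Assumption 2.1, Problem P has an $\epsilon$-FWSP whose two components are convex combinations of $\mathcal O(\kappa\log N)$ atoms in total.

Neither proof uses the fact that $F$ comes from a function. Both theorems hold for every Lipschitz variational inequality, and hence for first-order equilibria of general-sum games. The next theorem shows that zero-sum structure does not improve the order of the exponent.

**Theorem 3.3 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $L/\epsilon\ge C$. Suppose a randomized algorithm makes at most $Q$ first-order queries and, for every $f$ satisfying Assumption 2.1, returns an $\epsilon$-FWSP with probability at least $1/2$.

(i) If $\mathcal X=\mathcal Y$ is the probability simplex with $N\ge2L/\epsilon$ vertices, then $Q\ge(\epsilon N/L)^{cL/\epsilon}$.

(ii) If $\mathcal X=\mathcal Y$ is the Euclidean unit ball of $\mathbb R^d$ with $d\ge C$, then $Q\ge2^{cd}$.

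The algorithm may know the feasible sets and may query infeasible points.

For two simplices, $D=2$. Theorems 3.1 and 3.3 thus give complexity $N^{\Theta(\kappa)}$ whenever $\kappa$ exceeds an absolute constant and $N\ge\kappa^2$. The simplex has pyramidal width of order $N^{-1/2}$. Consequently, no NC–NC bound can be a fixed polynomial in the inverse pyramidal width, whatever its dependence on $\epsilon$.

**Remark 3.4.** Theorem 3.1 cannot be obtained by enumerating supports of size $\mathcal O(\kappa)$. Take $f=\langle x,y\rangle$, let $\mathcal X$ be the simplex in $\mathbb R^n$, and let $\mathcal Y$ be a polytope between the centered balls of radii $1/2$ and $1$. If $x$ has $k$ atoms, then $\mathcal G\ge1/(2\sqrt k)-1/\sqrt n$. For $n\ge\epsilon^{-2}$, stationarity therefore requires $k=\Omega(\epsilon^{-2})$. The same example shows that Theorem 3.2 must depend on $N$.

## 4 Complexity Analysis

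This section states the four propositions behind the theorems. Their proofs are in the appendix.

### 4.1 Upper Bound

Let $\Pi$ be the Euclidean projection onto $\mathcal Z$, which is used only in the analysis. We work with the normal map of Robinson (1992),

$$\Psi(p)=p-b(\Pi p).$$

The point $\Pi p$ has a small gap whenever $\|\Psi(p)\|_*$ is small. In high dimension this is much weaker than asking for $\|\Psi(p)\|$ to be small. The first proposition lets us exploit the difference.

**Proposition 4.1 (Volume contraction).** The map $\Psi$ is Lipschitz and surjective, and $|\det\nabla\Psi|\le1$ almost everywhere. If $\mathcal Z$ is a polytope, then $|\det\nabla\Psi(p)|\le2^{-k(p)}$ almost everywhere, where $k(p)$ is the dimension of the smallest face containing $\Pi p$.

Let $\varphi$ be the density of $\mathcal N(0,\sigma_0^2I)$, and define

$$\Omega=\Big\{w:\ \|w\|_*\le\delta,\ \ \max_{z,z'\in\mathcal Z}\langle w,b(z)-b(z')\rangle\le2\delta\Big\},\qquad\mathcal S=\Psi^{-1}(\Omega).$$

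We will see that $\Omega$ has Gaussian measure at least $1/2$. Proposition 4.1 then gives $\int_{\mathcal S}\varphi\circ\Psi\ge1/2$. The algorithm does not know $\Psi$, but its sampling density dominates a multiple of $\varphi\circ\Psi$ on all of $\mathcal S$.

**Proposition 4.2 (Density comparison).** The density $\varrho$ of the point $p_0$ produced in one trial satisfies

$$\varrho(p)\ge e^{-257W^2/\delta}\,\varphi(\Psi(p))\qquad\text{for all }p\in\mathcal S.$$

A trial succeeds whenever $p_0\in\mathcal S$, which leads to Theorem 3.1. The factor $2^{-k(p)}$ leads to Theorem 3.2.

### 4.2 Lower Bound

The notation here and in Appendices F–H is independent of Section 4.1. Let $\mathcal C\subset\mathbb R^n$ be a finite set of unit vectors with pairwise distances at least $1$. An instance hides a list $c_1,\dots,c_M$ of distinct elements of $\mathcal C$.

Variables come in *blocks*, each a point of $\mathbb H=\mathbb C\times\mathbb R^n\times\mathbb R^n\cong\mathbb R^{2n+2}$. For $R\ge1$, let $\mathcal K$ be $R$ times the convex hull of the unit vectors

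$$(e^{\mathrm it},0,0),\qquad(0,\pm c,0),\qquad(0,0,\pm c)\qquad(t\in\mathbb R,\ c\in\mathcal C).$$

The first ingredient is a hard fixed-point problem that is described locally by only four potentials.

**Proposition 4.3 (Hidden path).** There are absolute constants $R\ge1$ and $\theta>0$ such that every list determines the following objects:

- an open set $\mathcal T\subset\mathbb H$ and an *end set* $\mathcal E\subset\mathcal T$;
- a smooth partition of unity $s_1,\dots,s_4$ on $\mathbb H$, with $s_1,s_2,s_3$ compactly supported in $\mathcal T$;
- smooth potentials $U_1,U_2,U_3$ on $\mathcal T$, together with $U_4(u)=\|u\|^2$;
- a smooth map $T:\mathbb H\to\mathcal K$.

They have two properties.

(i) The first and second derivatives of $s_1,\dots,s_4$, $U_1,U_2,U_3$, and $T$ are bounded in operator norm by absolute constants.

(ii) Every $u\notin\mathcal E$ satisfies $\|u-T(u)\|^2\ge6\theta$ and has a *target* $u'\in\mathcal K$ with

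$$\langle\nabla U_j(u),u-u'\rangle\ge\theta\qquad\text{whenever }s_j(u)>0.$$

The sum $\sum_js_jU_j$ still has easy stationary points, because the terms $U_j\nabla s_j$ can cancel the useful terms $s_j\nabla U_j$. To avoid this, we would like to compose each $U_j$ with a rapidly oscillating periodic function that is always increasing. No such function exists, but a minimax game can behave like one at its stationary points.

Let $\alpha$ be the $3$-periodic function equal to $\sin^2(\pi t/2)$ on $[0,2]$ and to $0$ on $[2,3]$. For a minimizing block $p$ and a maximizing block $q$, set

$$\Gamma(t;p,q)=\alpha(t)\big(\theta-\|q-T(p)\|^2\big)+\alpha(t-1)\big(\|p-q\|^2-\theta\big).$$

On $(0,1)$, stationarity forces $q=T(p)$, so $\partial_t\Gamma>0$. On $(2,3)$, it forces $p=q$, and again $\partial_t\Gamma>0$. On $(1,2)$, the derivative is positive unless $p$ is nearly a fixed point of $T$. A second copy, shifted by $1/2$, covers the integers. We therefore define

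$$f_0(x,y)=\sum_{j=1}^4\sum_{i=0}^1s_j(u)\,\Gamma\big(\nu U_j(u)+\tfrac i2;\,p_{ij},q_{ij}\big),\tag{3}$$

where $x=(u,(p_{ij}))\in\mathbb H^9$ and $y=(q_{ij})\in\mathbb H^8$. Terms with $s_j(u)=0$ are understood to be zero.

**Proposition 4.4 (Stationarity reveals the end).** There are absolute constants $\nu\ge1$ and $\eta\in(0,1]$ such that no point has all three of the following properties.

(a) All blocks have norm at most $R+2$.

(b) No block of $x$ lies in $\mathcal E$.

(c) With $u'$ the target of $u$, and for all $i,j$,

$$\langle\nabla_uf_0,u-u'\rangle\le\eta,\qquad\langle\nabla_{p_{ij}}f_0,p_{ij}-q_{ij}\rangle\le\eta,\qquad\langle-\nabla_{q_{ij}}f_0,q_{ij}-T(p_{ij})\rangle\le\eta.\tag{4}$$

Finding a point of $\mathcal E$ takes $\Omega(\sqrt{|\mathcal C|})$ queries. A set $\mathcal C$ of $k$-sparse vectors can have $(n/k)^{\Omega(k)}$ elements and lies in the $\ell_1$-ball of radius $\sqrt k$. Rescaling that ball to a simplex multiplies the smoothness constant by $\mathcal O(k)$. We can thus take $k=\Theta(L/\epsilon)$, which gives Theorem 3.3.

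## 5 Conclusion

Over polytopes, Frank–Wolfe stationarity for an arbitrary smooth minimax problem has worst-case oracle complexity $N^{\Theta(LD^2/\epsilon)}$ for large $N$. A projection-free method attains this order of exponent, and the geometric quantity that controls it is the mean width.

The constants in the exponents are large, and we make no claim about practical performance. We have not shown that a deterministic method attains the same bound. We also leave open the exact complexity when $N$ is close to $\kappa$, and the best dependence on $N$ in Theorem 3.2.

## A Appendix

**Organization of the appendix.**

- Appendix B discusses related work and the origin of the techniques.
- Appendix C states the standard tools that we use.
- Appendices D and E prove Propositions 4.1–4.2 and Theorems 3.1–3.2.
- Appendices F, G, and H prove Proposition 4.3, Proposition 4.4, and Theorem 3.3.

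## B Additional Related Work

Sparse enumeration was developed for bimatrix games by Lipton et al. (2003) and Barman (2015), and for Lipschitz games by Deligkas et al. (2020). Its exponent is quadratic in $1/\epsilon$. For bimatrix games, one can instead enumerate payoff vectors and recover strategies by linear programming (Alon et al., 2014). That recovery step relies on the linearity of $F$. Our change of variables from the noise to a perturbed solution is related to the analysis of objective perturbation in differential privacy (Chaudhuri et al., 2011).

Daskalakis et al. (2021) proved hardness of minimax stationarity under coupled constraints. For product constraints, Bernasconi & Castiglioni (2026) proved PPAD-hardness, and Bernasconi et al. (2026) proved an exponential query bound. From these last two works we take the idea of placing a second hard fixed-point problem inside a minimax gadget. The function $\Gamma$ implements that idea with a constant number of blocks and constant accuracy.

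The two squared distances in $\Gamma$ come from the imitation games of McLennan & Tourky (2005). The four-layer tube in Appendix F follows Hirsch et al. (1989) and its Euclidean, code-based version by Rubinstein (2016).

## C Standard Tools

**Area formula** (Evans & Gariepy, 1992, Chapter 3). A Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ is differentiable almost everywhere. For every nonnegative Borel function $g$,

$$\int g(\Psi(p))\,|\det\nabla\Psi(p)|\,dp=\int g(w)\,\#\Psi^{-1}(w)\,dw.$$

**Gaussian contraction.** If $b$ is $\lambda$-Lipschitz on $\mathcal Z$, then

$$\mathbb E\max_{z\in\mathcal Z}\langle\xi,b(z)\rangle\le\lambda\,\mathbb E\max_{z\in\mathcal Z}\langle\xi,z\rangle.$$

This is a direct case of the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11).

**Gaussian shift.** If $E=-E$ is a Borel set, then

$$\mathbb P(\Delta+\sigma\xi\in E)\ge e^{-\|\Delta\|^2/(2\sigma^2)}\,\mathbb P(\sigma\xi\in E).\tag{5}$$

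To see this, average the density at $w$ and $-w$ and use $\cosh\ge1$.

**Frank–Wolfe gap** (Jaggi, 2013, Theorem 2). For $\frac12\|\cdot-p\|^2$ on a set of diameter $D$, running $K\ge2$ Frank–Wolfe iterations with steps $2/(k+2)$ produces an iterate with gap at most $7D^2/(K+2)$.

## D Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The map $\Psi$ is Lipschitz because $b$ and $\Pi$ are. Given $w$, Brouwer's theorem provides $z\in\mathcal Z$ with $z=\Pi(b(z)+w)$. Then $\Psi(b(z)+w)=w$, so $\Psi$ is surjective.

Both $\Pi$ and $F\circ\Pi$ are differentiable at almost every $p$. Fix such a point and put $P=\nabla\Pi(p)$ and $H=\nabla(F\circ\Pi)(p)$. The projection is the $1$-Lipschitz gradient of a convex function. Hence $P$ is symmetric, with an orthonormal eigenbasis $(e_i)$ and eigenvalues $\lambda_i\in[0,1]$.

Applying Assumption 2.1 to difference quotients gives $\|He_i\|\le L\|Pe_i\|=L\lambda_i$. Since $\nabla\Psi(p)=I-P+H/(2L)$, we have

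$$\|\nabla\Psi(p)e_i\|\le1-\lambda_i+\lambda_i/2.$$

Hadamard's inequality now gives

$$|\det\nabla\Psi(p)|\le\prod_i(1-\lambda_i/2)\le1.$$

For a polytope, the ambient space is partitioned into finitely many convex cells, each the sum of the relative interior of a face and its normal cone. In the interior of a cell, $P$ is the orthogonal projector onto the directions of that face. So for almost every $p$, exactly $k(p)$ eigenvalues equal $1$. □

We next record a consequence of (2). Let $p$ be arbitrary and let $z=\Pi p$. Add (2) with $s=z$ to the inequality $\langle z-p,z-z_j\rangle\le0$. The result is

$$\|z_j-z\|^2\le\delta^2/D^2+\langle p_j-p,z_j-z\rangle\le\delta^2/D^2+\|p_j-p\|_*.\tag{6}$$

Note also that $\delta^2/D^2\le\delta$.

*Proof of Proposition 4.2.* Fix $p\in\mathcal S$, and put $z=\Pi p$ and $w=\Psi(p)\in\Omega$. Thus $p=b(z)+w$. Let $E_j$ be the event $\|z_j-z\|^2\le3\delta_j$. The event $E_{J+1}$ always holds, because $\delta_{J+1}\ge D^2$.

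Let $1\le j\le J$, and condition on a history in which $E_{j+1}$ holds. The vector $\Delta=b(z_{j+1})-b(z)$ satisfies $\|\Delta\|^2\le\frac94\cdot6\delta_j\le14\delta_j$. Markov's inequality gives $\mathbb P(\|\sigma_j\xi_j\|_*\le\delta_j)\ge3/4$. By (5),

$$\mathbb P\big(\|\Delta+\sigma_j\xi_j\|_*\le\delta_j\big)\ge\tfrac34e^{-7\delta_j/\sigma_j^2}=\tfrac34e^{-112W^2/\delta_j}.$$

Since $p_j-p=\Delta+\sigma_j\xi_j-w$, inequality (6) shows that this event implies $E_j$.

We have $\sum_{j\ge1}1/\delta_j\le1/\delta$ and $J\le D^2/\delta\le\pi W^2/(2\delta)$. Multiplying the conditional probabilities therefore gives

$$\mathbb P(E_1)\ge(3/4)^Je^{-112W^2/\delta}\ge e^{-113W^2/\delta}.$$

On $E_1$, the vector $\Delta'=b(z)-b(z_1)$ satisfies $\|\Delta'\|^2\le14\delta$. The second condition defining $\Omega$ gives $\langle w,\Delta'\rangle\le2\delta$. Hence

$$\varphi(p-b(z_1))=\varphi(w+\Delta')\ge e^{-9\delta/\sigma_0^2}\varphi(w)=e^{-144W^2/\delta}\varphi(w).$$

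The claim follows from $\varrho(p)=\mathbb E\,\varphi(p-b(z_1))$. □

## E Proofs of Theorems 3.1 and 3.2

Let $w\sim\mathcal N(0,\sigma_0^2I)$. Then $\mathbb E\|w\|_*\le\delta/4$, and Gaussian contraction gives

$$\mathbb E\max_{z,z'\in\mathcal Z}\langle w,b(z)-b(z')\rangle\le3\delta/8.$$

By Markov's inequality, $\int_\Omega\varphi\ge1-\frac14-\frac3{16}\ge\frac12$. Surjectivity of $\Psi$ and the area formula yield

$$\int_{\mathcal S}\varphi(\Psi(p))\,|\det\nabla\Psi(p)|\,dp\ge\tfrac12.\tag{7}$$

*Proof of Theorem 3.1.* Combining (7) with Propositions 4.1 and 4.2 gives

$$\mathbb P(p_0\in\mathcal S)\ge\tfrac12e^{-257W^2/\delta}=\tfrac12e^{-2056LW^2/\epsilon}.$$

Suppose $p_0\in\mathcal S$, and put $z=\Pi p_0$ and $w=\Psi(p_0)$. By (6), $\|z_0-z\|\le\delta/D$. Moreover,

$$\frac{F(z_0)}{2L}=(z_0-p_0)+w+\big(b(z)-b(z_0)\big).$$

Pair this identity with $z_0-s$ for $s\in\mathcal Z$. The three terms contribute at most $\delta$, $\delta$, and $\frac32\delta$. Thus $\mathcal G(z_0)\le7L\delta\le\epsilon$, and the trial succeeds.

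A trial uses $J+2$ gradients and, by Appendix C, $\mathcal O(J\kappa^2)$ LMO calls. These factors are absorbed in the exponential, since $1\le\kappa\le\pi LW^2/(2\epsilon)$. The trials are independent, which gives the bound on the expected cost. □

*Proof of Theorem 3.2.* Use (1), and let $k=\min_{p\in\mathcal S}k(p)$. By (7) and the two propositions,

$$\tfrac12\le2^{-k}\int_{\mathcal S}\varphi\circ\Psi\le2^{-k}e^{257W^2/\delta}\int_{\mathcal S}\varrho\le2^{-k}e^{257W^2/\delta}.$$

Hence $k=\mathcal O(\kappa\log N)$.

Take a minimizing $p$ and put $z=\Pi p$. Then $F(z)/(2L)=(z-p)+\Psi(p)$, so $\mathcal G(z)\le2L\delta\le\epsilon$. The smallest face containing $z$ is a product of two faces whose dimensions sum to $k$. Carathéodory's theorem represents the two components with at most $k+2$ atoms in total. □

## F Proof of Proposition 4.3

### F.1 Construction

Write $u=(\zeta,a)$ with $\zeta\in\mathbb C$ and $a\in\mathbb R^n\times\mathbb R^n$. We call the two halves of $a$ *registers*.

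Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\pi/2,\pi/2]$ and is supported in $(-2,2)$. Let $\hat c_l=(c_l,0)$ for odd $l$ and $\hat c_l=(0,c_l)$ for even $l$. Define

$$\gamma(\tau)=\sum_{l=1}^M\phi(\tau-l\pi)\,\hat c_l.$$

At most two terms are nonzero at any $\tau$, and they occupy different registers. We have $\gamma=\gamma'=0$ for $\tau\le1$. If $1\le l\le M$ and $|\tau-l\pi|\le\pi/2$, then the register with the parity of $l$ holds exactly $c_l$.

Let $h\le1/70$ be an absolute constant, to be fixed in Case 4 below. The tube $\mathcal T$ consists of the points $(re^{\mathrm i\tau}-1,a)$ with

$$-\tfrac32<\tau<M\pi+\tfrac32,\qquad\rho:=\sqrt{(r-1)^2+\|a-\gamma(\tau)\|^2}<7h.$$

In particular, $0.9<r<1.1$.

The coordinate $\tau$ is unique. Indeed, two candidates would differ by a nonzero multiple of $2\pi$. One register of $\gamma$ would then hold a codeword at the larger candidate, and a different codeword or zero at the smaller. The two values of $\gamma$ would be at distance at least $1>14h$, which is impossible. Thus $\tau$, $r$, and $\rho^2$ are smooth functions on the open set $\mathcal T$.

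Set $\mathcal E=\{u\in\mathcal T:\tau>M\pi\}$ and

$$U_1=\rho^2-\tau,\qquad U_2=\rho^2,\qquad U_3=\rho^2+\tau.$$

Let $S_{t_0,t_1}$ be an affine reparametrization of a fixed smooth nondecreasing step function, equal to $0$ up to $t_0$ and to $1$ from $t_1$ on. Put $\omega=S_{-1,-1/2}(\tau)\,\big(1-S_{M\pi,M\pi+1}(\tau)\big)$. On $\mathcal T$, define

$$\begin{aligned}
s_1&=\omega\,\big(1-S_{h,2h}(\rho)\big),\\
s_2&=\omega\,\big(S_{h,2h}(\rho)-S_{3h,4h}(\rho)\big),\\
s_3&=\omega\,S_{1/2,1}(\tau)\big(S_{3h,4h}(\rho)-S_{5h,6h}(\rho)\big).
\end{aligned}$$

These functions are smooth, nonnegative, and compactly supported in $\mathcal T$, and their sum is at most $1$. Extend them by zero, and set

$$s_4=1-s_1-s_2-s_3,\qquad T(u)=u-\tfrac12\sum_{j=1}^4s_j(u)\nabla U_j(u).$$

The map $T$ vanishes wherever $s_4=1$. On $\mathcal T$, its first component is bounded by an absolute constant and its register component is $(1-s_4)\gamma(\tau)$. So $T$ takes values in $\mathcal K$ when $R$ is a large absolute constant.

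The derivatives of $\gamma$, $r$, $\tau$, and $\rho^2$ of each fixed positive order are bounded independently of $n$, $M$, and the list. The cutoffs in $\rho$ vary only where $\rho\ge h$. This proves (i).

### F.2 Descent directions

On $\mathcal T$, consider the vector fields

$$V_\rho=\big((r-1)e^{\mathrm i\tau},\,a-\gamma(\tau)\big),\qquad V_\tau=\big(\mathrm ire^{\mathrm i\tau},\,\gamma'(\tau)\big).$$

The derivatives of $(r,\tau,\rho^2)$ are $(r-1,0,2\rho^2)$ along $V_\rho$ and $(0,1,0)$ along $V_\tau$.

Call $j$ *active* if $s_j(u)>0$. By construction:

- if $1$ is active, then $\rho<2h$;
- if $2$ is active, then $h<\rho<4h$;
- if $3$ is active, then $\rho>3h$ and $\tau>1/2$.

For each $u\notin\mathcal E$, we now give a vector $V$ along which every active potential has derivative at least $2h^2$.

**Case 1: $s_4=0$.** If $\rho<2h$, take $V=V_\rho-V_\tau$. Otherwise, take $V=V_\rho+V_\tau$. An active $U_1$ or $U_3$ has derivative $2\rho^2+1$. An active $U_2$ has derivative $2\rho^2\ge2h^2$.

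**Case 2: $s_4=1$.** Take $V=u$. A point with $\|u\|\le h$ lies in $\mathcal T$ with $|\tau|<1/2$ and $\rho\le h$, so it has $s_1=1$. Hence $\|u\|>h$ here, and the derivative of $U_4$ is $2\|u\|^2\ge2h^2$.

**Case 3: $0<s_4<1$ and $\tau\le1$.** Here $|\tau|\le1$ and $\gamma=\gamma'=0$. Since $s_4>0$, we have $\tau<-1/2$ or $\rho>3h$. Take $V=V_\rho+\tau V_\tau$.

The derivatives of $U_1,U_2,U_3$ are $2\rho^2-\tau$, $2\rho^2$, and $2\rho^2+\tau$. Each is at least $2h^2$ when the potential is active. For $U_1$, this holds because $\rho<2h$ forces $\tau<-1/2$.

In this region $U_4=\rho^2+2r(1-\cos\tau)$. Its derivative is

$$2\rho^2+2(r-1)(1-\cos\tau)+2r\tau\sin\tau\ge2\rho^2+\tau^2\ge2h^2.$$

We used $r>0.9$, $1-\cos\tau\le\tau^2/2$, and $\tau\sin\tau\ge0.8\,\tau^2$.

**Case 4: $0<s_4<1$ and $1<\tau\le M\pi$.** Now $s_4=S_{5h,6h}(\rho)$, so only $3$ and $4$ are active. Take $V=(\mathrm ire^{\mathrm i\tau}/4,\,a)$. The derivative of $U_3$ is

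$$\tfrac14+2\langle a-\gamma(\tau),\,a-\gamma'(\tau)/4\rangle\ge\tfrac14-14h\,(2+\max|\phi'|).$$

Fix $h$ so small that this is at least $1/8$.

The derivative of $U_4$ is $\frac12r\sin\tau+2\|a\|^2$. It exceeds $1/4$ for $\tau\le\pi/2$, because then $\sin\tau>0.8$. It also exceeds $1/4$ for $\tau\ge\pi/2$, because then $\|a\|\ge0.9$.

In every case, $u'=u-V$ has a bounded first component, and its register component is a bounded combination of at most two vectors $\hat c_l$. After enlarging $R$, we have $u'\in\mathcal K$.

Finally, the definition of $T$ gives $\langle u-T(u),V\rangle\ge h^2$. In Cases 1, 3, and 4, $\|V\|$ is bounded by an absolute constant. In Case 2, $\|u-T(u)\|=\|u\|>h$. So (ii) holds for a sufficiently small absolute $\theta$. □

## G Proof of Proposition 4.4

Suppose that a point satisfies (a)–(c). In this proof, $C$ denotes absolute constants that do not depend on $\nu$ or $\eta$.

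Fix a term of (3) with $s=s_j(u)>0$ and drop its indices. Write

$$t=\nu U_j(u)+i/2,\qquad e_1=\|q-T(p)\|^2,\qquad e_2=\|p-q\|^2,\qquad\mu(t)=\tfrac\pi2|\sin\pi t|.$$

By (a), $e_1,e_2\le C$. The blocks $p$ and $q$ occur in no other term. We claim that

$$s\,\partial_t\Gamma\ge s\mu(t)\theta-C\sqrt\eta.\tag{8}$$

By periodicity, it suffices to consider three intervals.

*For $t\in[0,1]$.* Here $\alpha(t-1)=0$ and $\partial_t\Gamma=\mu(t)(\theta-e_1)$. The third inequality in (4) reads $2s\alpha(t)e_1\le\eta$. Since $\mu(t)\le\pi\sqrt{\alpha(t)}$,

$$s\mu(t)e_1\le\pi\sqrt{s\alpha(t)e_1}\,\sqrt{se_1}\le C\sqrt\eta.$$

*For $t\in[1,2]$.* Here $\partial_t\Gamma=\mu(t)(e_1+e_2-2\theta)$. By (b) and Proposition 4.3,

$$e_1+e_2\ge\tfrac12\|p-T(p)\|^2\ge3\theta.$$

*For $t\in[2,3]$.* Here $\alpha(t)=0$ and $\partial_t\Gamma=\mu(t)(\theta-e_2)$. The second inequality in (4) reads $2s\alpha(t-1)e_2\le\eta$. Since $\mu(t)\le\pi\sqrt{\alpha(t-1)}$, we obtain $s\mu(t)e_2\le C\sqrt\eta$ as before.

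This proves (8). Now put $V=u-u'$, and let $\Gamma_{ij}$ denote the factor multiplying $s_j$ in (3). Terms with $s_j(u)=0$ do not contribute to $\nabla_uf_0$, because $\nabla s_j$ also vanishes there. Therefore

$$\langle\nabla_uf_0,V\rangle=\nu\sum_{j\text{ active}}\langle\nabla U_j,V\rangle\sum_is_j\,\partial_t\Gamma_{ij}+\sum_{j\text{ active}}\sum_i\Gamma_{ij}\langle\nabla s_j,V\rangle.$$

The last double sum is at least $-C$, since $\Gamma$ is bounded uniformly in $t$. For active $j$, we have $\theta\le\langle\nabla U_j,V\rangle\le C$. Also $\mu(t)+\mu(t+\frac12)\ge1$ and $\sum_js_j=1$. Hence (8) gives

$$\langle\nabla_uf_0,V\rangle\ge\nu\,(\theta^2-C\sqrt\eta)-C.$$

First choose $\eta\le1$ with $C\sqrt\eta\le\theta^2/2$. Then choose $\nu$ with $\nu\theta^2/2>C+1$. The right-hand side now exceeds $1$, contradicting the first inequality in (4). □

## H Proof of Theorem 3.3

### H.1 From Frank–Wolfe gaps to the block inequalities

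Let $\chi$ be a smooth radial cutoff on $\mathbb H^{17}$ that equals $1$ up to radius $5(R+2)$ and $0$ beyond radius $6(R+2)$. The functions $\alpha$ and $\alpha'$ are bounded and Lipschitz. Together with Proposition 4.3(i), this shows that $\nabla(\chi f_0)$ is bounded and Lipschitz with absolute constants.

Choose an absolute constant $\Theta$ such that $\|\nabla(\chi f_0)\|\le\Theta-1$ for every list. Define

$$f_1=\chi f_0+\frac\Theta2\sum_{v\text{ block of }x}(\|v\|-R-1)_+^2-\frac\Theta2\sum_{v\text{ block of }y}(\|v\|-R)_+^2.$$

Its gradient is Lipschitz on the whole space, with an absolute constant $L_0$.

**Lemma H.1.** There is an absolute constant $\Lambda\ge1$ with the following property. Let $|\cdot|$ be the $\ell_1$ or the $\ell_2$ norm, let $\lambda\ge\max_{w\in\mathcal K}|w|$, and set

$$\mathcal X_1=\{x:|x|\le\Lambda^2\lambda\},\qquad\mathcal Y_1=\{y:|y|\le\Lambda\lambda\}.$$

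Then every $(\eta/2)$-FWSP of $f_1$ on $\mathcal X_1\times\mathcal Y_1$ has a block of $x$ in $\mathcal E$.

*Proof.* Let $F_v$ be the component of $(\nabla_xf_1,-\nabla_yf_1)$ in block $v$. Setting one block to zero preserves feasibility, so

$$\langle F_v,v\rangle\le\eta/2.\tag{9}$$

If a block of $x$ had norm above $R+2$, or a block of $y$ had norm above $R+1$, the penalty would give $\langle F_v,v\rangle\ge\|v\|>1$. This is excluded by (9). It follows that $\chi=1$ near the point. It also follows that $|\langle\nabla_xf_1,x\rangle|$ and $|\langle\nabla_yf_1,y\rangle|$ are at most an absolute constant $C_1$, which does not depend on $\Lambda$. Put $\Lambda=2(C_1+1)/\eta$.

Suppose that the vector with $\Lambda w$ in block $v$ and zeros elsewhere is feasible for the player who owns $v$. Testing that player's gap against it gives $-\langle F_v,w\rangle\le(C_1+1)/\Lambda=\eta/2$. With (9), we get

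$$\langle F_v,v-w\rangle\le\eta.\tag{10}$$

Assume that no block of $x$ lies in $\mathcal E$. Inequality (10) applies to $(v,w)=(u,u')$ and to $(q_{ij},T(p_{ij}))$, since these vectors $w$ lie in $\mathcal K$. It applies to $(p_{ij},q_{ij})$ as well, since $|q_{ij}|\le\Lambda\lambda$.

In each case, $\|w\|$ is at most the radius at which the penalty on $v$ begins. The penalty therefore contributes a nonnegative amount to the left-hand side of (10). Dropping it yields (4), which contradicts Proposition 4.4. □

### H.2 Query cost of reaching the end

**Lemma H.2.** Let $|\mathcal C|\ge2^{24}$ and $M=\lfloor\sqrt{|\mathcal C|}/2\rfloor$, and choose the list uniformly at random. Suppose an algorithm makes $Q$ first-order queries to $f_1$ and, with probability at least $1/2$, outputs a point with a block of $x$ in $\mathcal E$. Then $Q\ge|\mathcal C|^{1/4}$.

*Proof.* Reveal $c_1$ in advance. Consider a *list oracle* that takes $c\in\mathcal C$ as input. If $c=c_l$, it returns $l$ and the neighbors of $c_l$ in the list. Otherwise it reports that $c$ is absent.

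A first-order query can be simulated with at most $18$ list calls. Each of the $18$ registers of $x$ is within distance $7h<1/2$ of at most one codeword, and we ask about these codewords. For each block of $x$, there are three possibilities.

- The block lies in $\mathcal T$ with $\tau\ge\pi/2$. Then $|\tau-l\pi|\le\pi/2$ for some $1\le l\le M$, and $c_l$ is among the codewords asked. The answer determines $\gamma$ on a neighborhood of this interval.
- The block lies in $\mathcal T$ with $\tau<\pi/2$. Then only $c_1$ is needed.
- The block lies outside $\mathcal T$. Then $s_4=1$ and $T=0$ near it.

The simulator can test the first two possibilities from the answers. So it can evaluate $f_1$ and $\nabla f_1$.

A block in $\mathcal E$ has a register within $7h$ of $c_M$. Treating the output as one more query, we obtain a procedure that makes at most $18(Q+1)$ list calls and asks about $c_M$ with probability at least $1/2$.

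Suppose that $18(Q+1)<M$. Call a list call *lucky* if it names a member of the list that has not yet been revealed. Before the first lucky call, the revealed members form a prefix that grows by at most one per call. Asking about $c_M$ therefore requires a lucky call.

Given a history with no lucky call, the rest of the list is uniformly distributed over at least $|\mathcal C|-M$ remaining codewords. So the probability of any lucky call is at most $M^2/(|\mathcal C|-M)\le1/3$, a contradiction. Hence $Q\ge M/18-1\ge|\mathcal C|^{1/4}$. □

### H.3 Choice of code and scaling

Let $1\le k\le n$ and $m=\lfloor n/k\rfloor$. A word in $[m]^k$ agrees in more than $k/2$ positions with at most $2^km^{k/2}$ words. Greedy selection therefore gives at least $(m/4)^{k/2}$ words, any two of which agree in at most $k/2$ positions.

Encode each letter by a coordinate vector of $\mathbb R^m$, concatenate, pad with zeros, and divide by $\sqrt k$. The result is a set $\mathcal C\subset\mathbb R^n$ of unit vectors with pairwise distances at least $1$, such that

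$$|\mathcal C|\ge(m/4)^{k/2},\qquad\|c\|_1=\sqrt k\quad\text{for all }c\in\mathcal C.\tag{11}$$

*Proof of Theorem 3.3.* (i) Take $n=\lfloor N/36\rfloor-1$. In Lemma H.1, use the $\ell_1$ norm and $\lambda=R\sqrt{2k}$. The linear map

$$x\mapsto\Lambda^2\lambda\,(x_{2i-1}-x_{2i})_{i\le18(n+1)}$$

sends the simplex onto $\mathcal X_1$ and has norm $\sqrt2\Lambda^2\lambda$. The analogous map with factor $\Lambda\lambda$ and $i\le16(n+1)$ sends the simplex onto $\mathcal Y_1$.

Let $f$ be $2\epsilon/\eta$ times the composition of $f_1$ with these maps. Since the maps are onto, composition preserves both Frank–Wolfe gaps. An $\epsilon$-FWSP of $f$ thus gives an $(\eta/2)$-FWSP of $f_1$.

The gradient of $f$ is $C_2k\epsilon$-Lipschitz for an absolute constant $C_2$, which we may take to be at least $576$. Choose $k=\lfloor L/(C_2\epsilon)\rfloor$, so that Assumption 2.1 holds.

If the constant $C$ in the theorem is large enough, then $k\ge48$ and $n\ge N/72$. Hence $n/k\ge8\epsilon N/L$, and $m/4\ge\epsilon N/L\ge2$. By (11), $|\mathcal C|\ge(\epsilon N/L)^{k/2}\ge2^{24}$. An algorithm that succeeds on every instance also succeeds on a random list, so Lemmas H.1 and H.2 give

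$$Q\ge(\epsilon N/L)^{k/8}\ge(\epsilon N/L)^{L/(16C_2\epsilon)}.$$

(ii) Take $n=\lfloor d/18\rfloor-1$ and $k=\lfloor n/16\rfloor$. Then $|\mathcal C|\ge2^k$ by (11). In Lemma H.1, use the $\ell_2$ norm and $\lambda=R$.

Coordinate projections followed by scalings by absolute constants map the unit balls onto $\mathcal X_1$ and $\mathcal Y_1$. Define $f$ from these maps as in part (i). Its gradient is $\mathcal O(\epsilon)$-Lipschitz, so Assumption 2.1 holds when $C$ is large. For $d\ge C$ we also have $k\ge24$, and the two lemmas give $Q\ge2^{k/4}=2^{\Omega(d)}$. □
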